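\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\cf}{\mathrm{CF}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Quartet concordance factors identify phylogenetic networks with quadratically many hybridizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods infer phylogenetic networks from quartet concordance factors, the frequencies of 4-taxon trees among genes. Under incomplete lineage sorting, these frequencies are known to identify level-1 networks and certain galled tree-child networks. Such networks have fewer hybridizations than taxa, and no hybrid node is the parent of another. Here we prove identifiability for a much larger class, the anchored networks. They need not be galled or tree-child, their hybrid nodes can be stacked to any depth, and they have up to $\binom{n-2}{2}$ hybridizations on $n$ taxa. With two individuals per taxon and generic parameters, the concordance factors determine the semi-directed topology, every branch length and every inheritance probability. The competing networks need not be anchored: no other binary network with as many or fewer hybridizations gives the same concordance factors, whatever its parameters. Maximum pseudolikelihood is therefore consistent when the number of hybridizations is known.
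\end{abstract}

Gene trees can disagree because of gene flow between species and because of incomplete lineage sorting (ILS) within them. The coalescent model on a phylogenetic network describes both processes \cite{YDN}, but its likelihood is expensive to compute. Sol\'{\i}s-Lemus and An\'e \cite{SLA} proposed to fit only the quartet concordance factors (CFs). This raises the question of which networks the CFs determine.

The first answers were for level-1 networks, whose cycles are disjoint. In \cite{SLA} it was shown when such a network can be told from the one lacking a given hybrid edge, and when its numerical parameters are determined up to finitely many choices. Ba\~nos \cite{Banos} and Allman et al.\ \cite{ABGR} then settled which features of a level-1 network are identifiable, and 5-taxon gene trees reveal some more \cite{quintets}. Beyond level 1, CFs identify the tree of blobs \cite{ToB}, circular orders in outer-labeled planar blobs \cite{circular}, and a canonical form of some level-2 networks \cite{level2}. The strongest result on whole networks that we know is due to Allman, An\'e, Ba\~nos and Rhodes \cite[Theorem 5.7]{AABR}. With two individuals per taxon, they identify the topology, and the lengths of tree edges in blobs, within a class $\mathfrak C_4$ of galled tree-child networks. A recent review \cite{review} notes that identifiability theorems repeatedly exclude stacked hybridizations. Without ILS, stacks are a real obstacle \cite{Pardi}, although examples show that ILS can help when several lineages are sampled \cite{ZhuDegnan}.

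Here, we remove the galled and tree-child assumptions. We consider networks that can be built by adding taxa one at a time, each as a mixture of any number of populations already present. The only requirement is that these populations have separate lines of descent to earlier taxa. The class contains $\mathfrak C_4$, and the possible number of hybridizations grows from linear to quadratic in the number of taxa. We identify all numerical parameters together with the topology, and we do so against arbitrary binary networks. The proofs use no computer algebra and are given in full in S1 Text.

\section*{Models}
\subsection*{Phylogenetic networks}

All networks are binary, and parallel edges are allowed. A rooted network is a directed acyclic graph with a root, tree nodes (one parent, two children), hybrid nodes (two parents, one child) and leaves labeled by $n\ge2$ taxa. Nothing above the lowest node common to all paths from the root to the leaves affects gene tree topologies, so we take that node as the root. The \emph{semi-directed} network is obtained by suppressing the root and keeping only the directions of hybrid edges.

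An edge $e$ of length $t_e$ in coalescent units has parameter $x_e=e^{-t_e}$. The two edges above a hybrid node have inheritance probabilities $\gamma$ and $1-\gamma$. A semi-directed network with $h$ hybrid nodes has $2n-3+3h$ edges, hence $2n-3+4h$ parameters, each in $[0,1]$. We call them \emph{generic} if they are algebraically independent over $\mathbb Q$. This excludes a set of measure zero.

\paragraph{Quartet CFs under ILS.}
Gene lineages move up the network. Each pair in the same edge coalesces at rate 1, lineages choose their parents independently at hybrid nodes, and those reaching the root coalesce above it. We write $\cf_{ab|cd}$ for the probability that lineages from $a,b,c,d$ form the unrooted tree $ab|cd$. Unless stated otherwise, two individuals are sampled per taxon, so a taxon may appear twice. The CFs are polynomials in the parameters, with rational coefficients, and they depend only on the semi-directed network.

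\paragraph{Anchored networks.}
Start with the network $N_2$ consisting of one edge from a taxon $z_1$, placed at the root, down to a taxon $z_2$. Obtain $N_{i+1}$ from $N_i$ as follows.
\begin{enumerate}
\item Choose $k\ge1$ points $p_1,\dots,p_k$ inside edges of $N_i$, called \emph{sources}, from which there are \emph{pairwise disjoint directed paths} $P_1,\dots,P_k$ to leaves of $N_i$.
\item Join the sources to a new leaf $z_{i+1}$ by any binary tree directed from the sources toward $z_{i+1}$. Its $k-1$ internal nodes are new hybrid nodes.
\end{enumerate}
A semi-directed network is \emph{anchored} if it arises in this way for some ordering of its taxa. The ordering is not assumed to be known. Sources may lie on any edges, including hybrid edges created earlier, and $k$ may change from step to step. Stepwise addition with $k\le2$ is a common way to search for admixture graphs \cite{Leppala}.

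\paragraph{Subnetworks that quartets cannot detect.}
Adapting a term from \cite{AABR}, we call \emph{funnel} a connected subgraph $H$ without leaves that is joined to the rest of a rooted network by an \emph{outlet} $e_0$, directed out of $H$, and \emph{ports} $e_1,\dots,e_k$, in one of two ways. In an \emph{ordinary} funnel all ports are directed into $H$. A \emph{rooted} funnel contains the root, $e_1$ is directed out of $H$, and the other ports are directed into $H$ and are not ancestral to $e_1$.

A \emph{gadget} is a funnel with one or two ports that is 2-edge-connected and contains a cycle. Without changing any CF, a gadget can be replaced by an edge if it has one port, and by a single hybrid node with its three edges if it has two (Lemma~\ref{funnel}). We say that the gadget is \emph{deflated}. Deflation lowers the number of hybrid nodes. Replacements of this kind go back to \cite{SLA}; see also \cite{anomalous}.

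\section*{Results}

\paragraph{Identifiability of the topology and of all parameters.}

\begin{theorem}\label{main}
Let $N$ be an anchored network with $h$ hybridizations and generic parameters. Let $N'$ be any binary network on the same taxa with the same quartet CFs.
\begin{enumerate}
\item[(a)] If $N'$ has at most $h$ hybridizations, with any parameter values, then $N'=N$ as semi-directed networks, with the same branch lengths and inheritance probabilities.
\item[(b)] If $N'$ has generic parameters and any number of hybridizations, then $N$ and its parameters are obtained from $N'$ by deflating disjoint gadgets.
\end{enumerate}
\end{theorem}

By (a), every hybridization in $N$ is detectable in the sense of \cite{SLA}. Also, two anchored networks with generic parameters and equal CFs coincide: apply (a) to the one with more hybridizations.

The proof treats the CFs as functions of the starting point of one lineage, which we let move over the network. We determine the linear span of these functions. A new taxon then appears as a weighted average over its sources, and the span is large enough to locate them. The CFs with two individuals from the new taxon show how the sources were combined. Most of the remaining work rules out sources hidden inside gadgets of $N'$.

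\paragraph{Networks covered.}

\begin{proposition}\label{class}
Every binary network in $\mathfrak C_4$ is anchored, including every level-1 network without 2- or 3-cycles. So is every normal network whose root has a leaf as a child. The largest number of hybridizations in an anchored network on $n\ge3$ taxa is $\binom{n-2}{2}$.
\end{proposition}

The maximum is reached when each new taxon draws on the pendant edges of all earlier taxa except $z_1$. In comparison, reticulation-visible networks, which include all galled and all tree-child networks, have at most $3(n-1)$ hybridizations \cite{BS}.

\paragraph{Practical consequences.}
The pseudolikelihood of \cite{SLA} is the product, over all sets of four individuals, of the multinomial likelihoods of the observed quartet counts.

\begin{corollary}\label{consistent}
Let gene trees be drawn independently from $N$ as in Theorem~\ref{main}, and maximize the pseudolikelihood over all binary networks with at most $h$ hybridizations. Almost surely, as the number of genes grows, the estimated topology is eventually that of $N$ and the estimated parameters converge to the true ones.
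\end{corollary}

Sister species can take the place of a second individual.

\begin{corollary}\label{cherry}
Replace each leaf of an anchored network by a pair of sister taxa, and sample one individual per taxon. Then Theorem~\ref{main}(a) holds for the resulting network, except for the lengths of pendant edges.
\end{corollary}

\section*{Discussion}

\paragraph{Network model and assumptions.}
Neither the bound on hybridizations in Theorem~\ref{main}(a) nor the condition on sources can simply be dropped. A 2-cycle can be inserted in any edge without being seen, and two sources on one edge create a 3-cycle whose parameters are not identifiable \cite{SLA,ABGR}. The condition on sources is only sufficient, however, and some tree-child networks without 3-cycles fail it. Genericity excludes hybrid edges of length exactly 0. The results of \cite{AABR} for common inheritance and for single individuals are not implied by ours.

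\paragraph{Stacked hybridizations.}
Without ILS, the order in which several sources were merged cannot be recovered \cite{Pardi}. With ILS, two lineages from the same taxon have more time to coalesce if their routes separate later. Our proof shows that quartets measure this effect for every pair of sources.

\paragraph{The number of hybridizations.}
There are $O(n^4)$ CFs, so a network with identifiable parameters has $O(n^4)$ hybridizations. We do not know where between $n^2$ and $n^4$ the true limit lies. We also give no bound on the number of genes needed.

\appendix
\section*{\LARGE S1 Text: Supplementary Material}

\section{Quartet CFs under the coalescent with hybridization}

\subsection{Conventions}
A lineage may start at any point of the network, as if a leaf were attached there. Edges can be processed in any order that puts descendants first, and the first coalescence decides the quartet. We often use the following fact.
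\begin{quote}
(E) If three lineages reach a common point before any coalescence, they are exchangeable, and each quartet has probability $1/3$.
\end{quote}
Put $M(p,q;a,b)=\frac32(1-\cf_{pq|ab})$. On a tree, the formula of \cite{ADR} reads
\begin{equation}\label{tree}
M(p,q;a,b)=e^{-d}+\tfrac12(1-e^{-\ell}),
\end{equation}
where $d$ is the distance between the paths $pq$ and $ab$, and $\ell$ is the length of their intersection. The root plays no role in \eqref{tree}. Two rootings of a network differ only within the tree formed by the possible root edges, so conditioning on where lineages enter that tree shows that CFs do not depend on the root.

We use the CF polynomials formally for all $x>0$, so negative lengths and points beyond the end of an edge are allowed. To show that a polynomial is non-zero at generic parameters, it is enough to find one \emph{specialization} of the parameters where it is non-zero. Setting every $\gamma$ to 0 or 1 gives a \emph{displayed tree}. Disjoint directed paths always lie in a common displayed tree.

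\subsection{Subnetwork equivalence}
A lineage entering a funnel $H$ by the outlet \emph{takes port $i$} if it leaves through $e_i$. In a rooted funnel, it takes port 1 if it reaches the set $U$ of ancestors of $e_1$. Let $\pi_i$ be the probability that one lineage takes port $i$. Let $w_{ij}=w_{ji}$ be the probability that two lineages take ports $i$ and $j$ without coalescing in $H$. For rooted funnels, $w_{11}$ is defined in the next proof.

\begin{lemma}\label{funnel}
The CFs of lineages starting outside a funnel depend on it only through $\pi$ and $w$. A rooted funnel acts as an ordinary one, with the root moved to the top of $e_1$.
\end{lemma}

\begin{proof}
Process the edges below the outlet first. If three lineages reach the outlet before any coalescence, use (E). Otherwise at most two matter in $H$, which settles the ordinary case.

In the rooted case, process $U$ last. Lineages that do not take port 1 come up $e_1$. If at least three do so, use (E). If exactly two do, they are exchangeable. The CFs are then $(1-2\xi/3,\xi/3,\xi/3)$, where the first quartet pairs the two lineages that took port 1, and $\xi$ depends only on where these entered $U$. The result is the same as if they coalesced in $H$ with probability $1-\xi$ and otherwise reached the top of $e_1$. We define $w_{11}$ with this weight $\xi$, and use the same convention whenever exactly two lineages take port 1.
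\end{proof}

Thus a one-port gadget deflates to an edge with $x=w_{11}$. A two-port gadget deflates to a hybrid node with $\gamma_i=\pi_i$, with $x_0=w_{12}/(\pi_1\pi_2)$ below it and $x_i=w_{ii}/(\pi_i^2x_0)$ above it. Edges in series are merged by multiplying their $x$ values. When we speak of the funnel that joins a taxon to its sources, the lengths of the outlet and ports are included in $w$.

A rooted funnel can be \emph{straightened} along $U$, or along a larger subset of $H$ that contains the parents of all its nodes. We specialize this set to a displayed tree and, using \eqref{tree}, re-root that tree at $e_1$. The result is an ordinary funnel. The set stays connected, so an edge not inside it is a cut edge of $H$ afterwards exactly when it was one before.

\subsection{Three combinatorial lemmas}
Statements close to the first lemma appear in \cite{circular,quarnets}. We include a short proof.

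\begin{lemma}\label{split}
Partition the leaves of a rooted network into sets $A,B$ of size at least 2. If no cut edge separates $A$ from $B$, then some displayed tree has a quartet $ab|a'b'$ with $a,a'\in A$ and $b,b'\in B$.
\end{lemma}

\begin{proof}
Let $v_A$ be the lowest node on all paths from the root to $A$, and define $v_B$ likewise. Both children of $v_A$ have descendants in $A$. Also $v_A$ has a descendant in $B$, or else its parent edge would separate $A$ from $B$. The same holds with $A$ and $B$ exchanged, and $v_A,v_B$ lie on a common path from the root.

Let $y$ be a lowest node, at or below both, with descendants in $A$ and in $B$. One child of $y$ leads only to $A$ and the other only to $B$, so $y\ne v_A,v_B$. No single node separates both $y$ and the root from $A$. By Menger's theorem there are disjoint paths from $y$ to some $a\in A$ and from the root to some $a'\in A$. Choose paths to $b,b'\in B$ similarly. The two paths from the root avoid the two paths from $y$. In a displayed tree that selects parent edges along these paths, $a,b$ are below $y$ and $a',b'$ are not.
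\end{proof}

\begin{lemma}\label{ultra}
Let $F$ be an ordinary funnel that is a tree, with $0<x,\gamma<1$. Its parameters are determined by $\pi$ and $w$. If a funnel $F'$ with generic parameters has the same $\pi$ and $w$, then $F'$ deflates to $F$.
\end{lemma}

\begin{proof}
In a tree, $\pi$ gives the $\gamma$'s, and $w_{ij}/(\pi_i\pi_j)$ is the product of $x$ over the edges shared by the routes to ports $i$ and $j$. This gives the first claim.

Let $S$ be the set of ports above an internal edge of $F$. Then
\begin{equation}\label{um}
w_{ij}\pi_{i'}=w_{i'j}\pi_i\qquad(i,i'\in S,\ j\notin S).
\end{equation}
By genericity, \eqref{um} holds identically in the parameters of $F'$. Straighten $F'$ along $U$ if it is rooted, and suppose that no cut edge separates $S$ from the other ports and the outlet. Apply Lemma~\ref{split} with all edges reversed. It shows that $F'$ specializes to a tree in which $S$ is not the set of ports above any edge. With positive lengths, this tree violates \eqref{um}. So there is a cut edge for $S$. It has at least two ports above it, hence is not inside $U$, and it is a cut edge before straightening too.

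It follows that the 2-edge-connected components of $F'$ have two or three incident edges, and that those with three are arranged like the hybrid nodes of $F$. Each of the latter is entered from a port other than $e_1$ and left toward the outlet, so it is a hybrid node or a two-port gadget. A non-trivial component with two incident edges is a one-port gadget. Deflating them all gives the topology of $F$ and preserves $\pi$ and $w$.
\end{proof}

\begin{lemma}\label{cycle}
Let $q$ be a point inside an edge of a gadget $H$ with $k$ ports. The $\gamma$'s can be specialized so that $H$ acts as an ordinary funnel with a single cycle, as follows. The cycle consists of two directed paths from a node $u_1$ to a node $u_0$. The outlet is reached from $u_0$, and one port leads to $u_1$. If $k=2$, the other port leads to a third node $u_2$ of the cycle. The lineage from $q$ joins the cycle at a point other than these nodes.
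\end{lemma}

\begin{proof}
It suffices to find such a subgraph $\Delta$ and an upward path from $q$ that first meets $\Delta$ as stated. We then select parent edges along both.

In an ordinary funnel, any edge $g$ that is not a cut edge lies on a cycle made of two directed paths. Indeed, some ancestor of $g$ reaches the outlet avoiding $g$, and a lowest such ancestor is the top of such a cycle. This settles the ordinary case with $k=1$.

If $k=2$, let $U_i$ be the set of nodes of $H$ from which a lineage must take port $i$. If $k=1$ and $H$ is rooted, choose as outlet the child edge of a lowest node of $H$, and let $U_1=U$. Call the remaining nodes \emph{mixed}. Their descendants in $H$ are mixed. Edges from $U_i$ to mixed nodes are \emph{exits} of $U_i$. If $H$ is rooted and the tail of the edge of $q$ is not in $U_1$, first straighten along $U_1$.

\emph{Case 1: the tail is in $U_i$.} Since $H$ has no cut edge, $U_i$ has at least two exits. View $U_i$ as a network whose leaves are its exits, port $i$, and a leaf attached at $q$. An edge separating the exits from the other two leaves would be a cut edge of $H$. By Lemma~\ref{split}, some displayed tree of $U_i$ has the quartet $\{\varepsilon,q\}|\{\varepsilon',\text{port }i\}$ for two exits $\varepsilon,\varepsilon'$. Root this tree at the port, and let $u_1$ be the common ancestor of the two exits. Continue down from both exits until the paths first meet, at $u_0$. This gives the cycle, and $q$ joins it as required.

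If $k=2$, the heads of $\varepsilon$ and $\varepsilon'$ are distinct, being mixed, so one of them is not $u_0$. From it, follow an upward path to the other port. This path avoids $U_i$, and its last node on the cycle serves as $u_2$.

\emph{Case 2: the tail is mixed.} For $k=1$ use the remark above. For $k=2$, let $c$ be the highest node that lies on all paths from the ports to $q$. By Menger's theorem, $c$ is reached from the two ports by paths sharing only $c$. So $c$ is hybrid, and its child edge $g$ lies on a cycle $Z$ made of two directed paths, from some $u_1$ to some $u_0$.

One of the two paths to $c$ uses the parent edge of $c$ in $Z$. Truncating them therefore gives disjoint paths from the ports to two distinct nodes of $Z$. If neither ends at $u_1$, go up from $u_1$ until one of them is met, and reroute that one to $u_1$. The other ends at $u_2$. Adding a path from $u_0$ to the outlet gives $\Delta$.

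An upward path from $q$ reaches $g$. Its first point on $\Delta$ is strictly below $c$ and cannot be reached from a port without passing through $c$. This rules out $u_0,u_1,u_2$ and all points of $\Delta$ off $Z$.
\end{proof}

\section{CFs of a lineage started inside the network}

In this section $N$ is anchored with generic parameters, so each $N_i$ has generic parameters too. The sources of $z_{i+1}$ are $p_1,\dots,p_k$. We let $a_j$ be the leaf at the end of $P_j$, and $T$ a displayed tree of $N_i$ containing all the $P_j$.

\subsection{Pairs of sources}

\begin{lemma}\label{pairs}
The functions $(a,b)\mapsto M(p_j,p_l;a,b)$, $j\le l$, on pairs of taxa of $N_i$ are linearly independent.
\end{lemma}

\begin{proof}
Specialize to $T$. Give parameter $x$ to the piece of edge just above each source, and length 0 to everything else. Then $p_j$ coincides with $a_j$, and $T$ contracts to a tree with $k$ edges and a taxon at every node. It suffices to show that, for generic $x$, the square matrix $M(P,P')$ indexed by all paths of this tree, single nodes included, is non-singular.

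As functions of $P'$, the indicators $I_S=\mathbf 1[S\subseteq P']$ of all paths $S$ form a basis. Fix $P$ and put $g(y)=x^{d(y,P)}$, with $d$ counting edges. Since $g$ is unimodal along $P'$,
\[x^{d(P,P')}=\sum_{y\in P'}g(y)-\sum_{yy'\subseteq P'}\min(g(y),g(y')).\]
So the first term of \eqref{tree} involves $I_S$ only for nodes and edges $S$. For the second term, use
\[1-x^m=m(1-x)-\sum_{r=2}^m(m-r+1)(1-x)^2x^{r-2}.\]
It shows that, if $S$ has $r\ge2$ edges, the coefficient of $I_S$ in $M(P,\cdot)$ is $-\frac12(1-x)^2x^{r-2}\mathbf 1[S\subseteq P]$.

A relation $\sum_Pc_PM(P,\cdot)=0$ therefore gives $\sum_{P\supseteq S}c_P=0$ for each such $S$. By downward induction, $c_P=0$ whenever $P$ has at least two edges. It remains to check the submatrix indexed by nodes and edges. At $x=0$ its entries are the number of shared nodes minus half the number of shared edges. It equals $Z^{\top}DZ$, with $Z$ unitriangular and $D$ diagonal with entries $1$ and $-\frac12$, so it is non-singular.
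\end{proof}

\subsection{The span of the CFs}
The \emph{test functions} of $N_i$ are the functions $p\mapsto\cf_{pa|bc}$, where $a,b,c$ are taxa of $N_i$, not necessarily distinct. We call the lineage started at $p$ the \emph{probe}, and write $Q(p)$ for the vector of all test functions at $p$.

Call a function $\varphi$ on the edges of $N_i$ \emph{admissible} if the following hold.
\begin{itemize}
\item On each edge, $\varphi=A+Be^s+Ce^{-s}$, where $s$ is the height along the edge. Write $\chi=Ce^{-s}$.
\item At a tree node the three values agree, and the three slopes, taken away from the node, sum to 0.
\item At a hybrid node with child edge $0$ and parent edges $1,2$, we have $\varphi_0=\gamma_1\varphi_1+\gamma_2\varphi_2$ and $\chi_j=\gamma_j^2\chi_0$ for $j=1,2$.
\end{itemize}
These functions form a space $\A_i$. We may choose freely the value at the root, $C$ on each non-hybrid edge, and $B$ on each edge ending at a leaf or hybrid node. The other $B$'s and $C$'s are then found from the bottom up, and the $A$'s from the top down. Thus $\dim\A_i$ is $i$ plus the number of edges. The resulting basis depends polynomially on the $x^{\pm1}$ and $\gamma$, and remains a basis when some $\gamma$'s are 0 or 1.

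\begin{lemma}\label{span}
The test functions of $N_i$ span $\A_i$. For $i\ge3$, those that use $z_i$ at most once span the subspace where $C=0$ on the pendant edge of $z_i$.
\end{lemma}

\begin{proof}
We first check that $\varphi=\cf_{pa|bc}$ is admissible. Process all edges below that of $p$. If a coalescence has occurred, or if none or all of $a,b,c$ enter the edge, the result does not depend on $s$. If one enters, it is affine in $e^s$. If two enter, they coalesce below $p$ with probability $1-e^{-s}$, and otherwise (E) applies. Hence $\varphi$ has the stated form, with
\[\chi(p)=\sum_{\text{pairs}}\Pr(\text{the pair passes $p$, with no coalescence below $p$})\,\bigl(\tfrac13-\mathbf 1[\text{pair}=bc]\bigr).\]
The sum is over the three pairs from $a,b,c$, and the outcomes where all three pass $p$ cancel. The conditions at hybrid nodes follow, and continuity at tree nodes is clear.

For the slopes at a tree node, condition on the history of $a,b,c$ below it, with no coalescence. Lower the probe by $\epsilon$ along one of the three edges. To first order, this changes the conditional value of $\varphi$ by $\epsilon\sum_y(\mathbf 1[y=a]-\varphi)$, summed over the lineages $y$ in that edge. The lineages in the parent edge are those of the two child edges together, which gives the condition.

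We prove spanning by induction. On $N_2$ the test functions give $1$, $e^s$ and $e^{-s}$. Adding $z=z_{i+1}$ by a funnel $F$ raises the dimension by $3k$. Consider the following $3k$ linear forms on $\A_{i+1}$:
\begin{itemize}
\item the jump $J_j$ of $\varphi''$ at $p_j$, along the edge subdivided by $p_j$;
\item the coefficient $B_f$ on each of the $2k-1$ edges $f$ of $F$;
\item the coefficient $C$ on the pendant edge of $z$.
\end{itemize}
All of them vanish on test functions not involving $z$, and these span a space of dimension at least $\dim\A_i$. We show that on the remaining test functions the $3k$ forms are independent, by a block triangular argument. Below, $a$ and $b$ are taxa of $N_i$.

First take $\psi_l=\cf_{pa_l|zz_1}-\cf_{pz_1|za_l}$. It is constant on each edge of $F$, because $p$ and $z$ are exchangeable once they share an edge. In the specialization $T$, suppose that $z$ arrives at $p_j$. By \eqref{tree}, $\psi_l$ is then $\pm(1-e^{-\ell})$, where $\ell$ is the overlap of the paths $pp_j$ and $a_lz_1$, and the sign records their relative direction. This function is smooth at the other sources. Its second derivative jumps by $\pm2$ at $p_j$ if $p_j$ is above $a_l$, and is continuous there otherwise. If $p_j$ is above $a_l$ and $j\neq l$, then $p_j$ is above $p_l$. So the matrix $(J_j\psi_l)$ is triangular, with diagonal entries $\pm2\pi_j$.

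Next take $\cf_{pz|ab}$, for which $C=0$ on $F$. Let $r_f$ be the top of the edge $f$. Up to a non-zero factor not depending on $a,b$, the coefficient $B_f$ is
\[M(r_f,r_f;a,b)=\sum_{j,l}w^f_{jl}\,M(p_j,p_l;a,b),\]
where $w^f_{jl}>0$ if both sources are above $f$, and $w^f_{jl}=0$ otherwise. The matrices $w^f$ are independent, since in any family of them, one whose set of sources is maximal has an entry that vanishes in all the others. By Lemma~\ref{pairs}, the $B_f$ are independent on these test functions.

Finally, $C\ne0$ for $\cf_{pa|zz}$, while $C=0$ for all test functions using $z$ at most once. Both claims follow.
\end{proof}

A linear combination of vectors $Q(p)$, or of their derivatives $Q'(p)$ along edges, can therefore be regarded as a linear form on $\A_i$.

\subsection{Functions that vanish at the sources}
Let $\A^0$ be the space of $\varphi\in\A_i$ with $\varphi(p_j)=\varphi'(p_j)=0$ for all $j$.

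\begin{lemma}\label{contact}
The $2k$ vectors $Q(p_j),Q'(p_j)$ are independent. The restriction of $\A^0$ to an edge $f$ of $N_i$ has dimension 1 if $f$ carries a source, and dimension at least 2 otherwise.
\end{lemma}

\begin{proof}
Consider the map sending $\varphi$ to its values and slopes at the sources, together with its restriction to $f$. It suffices to show that its rank is at least $2k+1$ if $f$ carries a source, which is the largest possible, and at least $2k+2$ otherwise. We may specialize the $\gamma$'s to $T$, keeping positive lengths.

Detach every hybrid edge with $\gamma=0$ from its hybrid node. This leaves a tree, whose maximal unbranched paths we call \emph{segments}. A segment is \emph{dead} if it ends in a detached edge. A continuous function is admissible if it has the form $A+Be^s+Ce^{-s}$ on each segment, has $C=0$ on dead segments, and satisfies the slope condition at branch nodes. In addition, $A$ and $B$ may change at a former hybrid node, subject to continuity.

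The sources lie on distinct segments, none dead. Call an end of a segment \emph{blocked} if the two other segments there both carry sources. If the top of a segment is blocked, the path $P_j$ of the source just above must run through it. As the $P_j$ are disjoint and end at leaves, a segment that is dead or carries a source has no blocked end, and no segment has two.

Let $G$ be the segment containing $f$. Prescribe any values and slopes at the sources off $G$, and extend a function outward from $G$.
\begin{itemize}
\item On a segment with a source, the value at the near end and the prescribed data determine the function. Its initial slope is a negative multiple of that value, plus a constant.
\item At a node that is not a blocked end of the segment just completed, some outgoing segment has no source. Choose its initial slope to satisfy the slope condition. Any initial value and slope can be realized, even on a dead segment.
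\item At a blocked far end, the slope condition prescribes the arriving slope plus a positive multiple of the value. Meet it by adding a multiple of $\cosh(s)-1$ on the segment, where $s$ is the distance from the near end.
\end{itemize}
Thus a function on $G$ extends as soon as it satisfies one non-trivial affine condition for each blocked end of $G$.

If $G$ has no source, at least two dimensions remain free on $f$, giving rank at least $2k+2$. If $f$ carries a source, three are free, giving $2(k-1)+3$. If $G$ has a source $p_j$ off $f$, let $A$ and $B$ change at a former hybrid node between $f$ and $p_j$. This gives a space of dimension four on $G$. Its members are determined by their restriction to $f$ and their value and slope at $p_j$, so the rank is at least $2(k-1)+4$.
\end{proof}

\section{Topology identifiability}

\subsection{A probe inside a gadget}

\begin{lemma}\label{oneport}
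Let $q$ lie in a one-port gadget $H$ with generic parameters, which deflates to an edge with parameter $x$. Then $Q(q)=A+\sigma B+\rho C$, where $x,\sigma,\rho$ are algebraically independent functions of the parameters of $H$ and the position of $q$. The vectors $A,B,C$ depend on $H$ only through $x$, and span the same space as the vectors $Q(p)$ for $p$ on the deflated edge.
\end{lemma}

\begin{proof}
Put a taxon $a$ at the port and a taxon $b$ at the outlet. Set $\sigma=3\cf_{qa|ab}$ and $\rho=3\cf_{qb|ab}$, and note that $x=3\cf_{ab|ab}$. In any test function, condition on how many of the three other lineages arrive by the outlet, as in Lemma~\ref{funnel}. With none or three, the position of $q$ is irrelevant. With one the result is affine in $\sigma$, and with two it is affine in $\rho$. The same formula holds on a plain edge, where $\sigma$ and $\rho$ are proportional to $e^s$ and $e^{-s}$.

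For independence, specialize as in Lemma~\ref{cycle}, with length 0 off the cycle. Let $y_1,y_2$ be the parameters above and below $q$ on its side of the cycle, which is chosen with probability $\gamma$. Let $y_3$ be the parameter of the other side. As for the 3-cycles in \cite{ABGR},
\begin{align*}
\sigma&=1-\gamma+\gamma y_1,\\
x&=\gamma^2y_1y_2+(1-\gamma)^2y_3+2\gamma(1-\gamma),\\
\rho&=\gamma^2y_2+(1-\gamma)^2y_3+\gamma(1-\gamma)(3-y_1).
\end{align*}
The Jacobian in $y_1,y_2,y_3$ is $\gamma^3(1-\gamma)^2(y_1-1)\neq0$.
\end{proof}

\begin{lemma}\label{twoport}
Suppose that a network with generic parameters deflates to $N_j$, and that its gadget $H$ deflates to a hybrid node in the funnel of $z=z_j$. If $q$ lies in $H$, then $Q(q)$ is not in the span of the vectors $Q(p)$, $p\in N_j$.
\end{lemma}

\begin{proof}
Let $\delta_i$ be the probability that the probe takes port $i$. Let $v_{il}$ be the probability that the probe and one lineage from the outlet take ports $i$ and $l$ without coalescing in $H$. Define $\tau_{ilm}$ likewise for the probe and two lineages from the outlet. Lineages that coalesce take the same port, so
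\begin{equation}\label{couple}
v_{12}-v_{21}=\delta_1\pi_2-\delta_2\pi_1.
\end{equation}
Let $r_1,r_2$ be the upper ends of the deflated gadget. For a taxon $a\neq z$, put $m_1(a)=M(r_1,r_1;r_2,a)$ and $m_2(a)=M(r_2,r_2;r_1,a)$.

Only $z$ is below the outlet. Test functions using $z$ at most once therefore depend on the probe only through $\delta$ and $v$, and do so linearly. With two lineages from $z$, list the ports taken. If the probe takes port 2 and both $z$ lineages take port 1, then $\cf_{qa|zz}=1-\frac23m_1(a)$. If the probe takes port 1 and the $z$ lineages separate, it is $\frac13m_1(a)$. Two more cases are symmetric to these, and all other outcomes contribute a constant. Hence
\begin{equation}\label{triple}
\cf_{qa|zz}=\text{const}+\kappa\,\bigl(D_1m_1(a)+D_2m_2(a)\bigr),
\end{equation}
where $D_1=\tau_{112}-\tau_{211}$, $D_2=\tau_{221}-\tau_{122}$, and $\kappa\ne0$ depends on neither the probe nor $a$.

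The functions $1,m_1,m_2$ are independent. To see this, specialize $N_{j-1}$ to a displayed tree containing the paths from the sources of $z$, and send $r_1,r_2$ surely to two sources $p,p'$. Then $m_1$ and $m_2$ are proportional to $e^{-s}$ and $e^{s}$, where $s$ locates the point at which $a$ joins the path $pp'$. Cutting the tree at $p$ and $p'$ leaves a taxon in each of the three pieces, so $s$ takes at least three values.

Now define
\[W_1=\pi_1D_1-w_{12}v_{11}+w_{11}v_{21},\]
and $W_2$ symmetrically. Consider a probe on one of the three edges of the \emph{deflated} gadget.
\begin{itemize}
\item On the first parent edge, $\delta=(1,0)$, $v_{11}=\pi_1y$, $v_{12}=\pi_2$, $v_{21}=v_{22}=0$ and $D_1=w_{12}y$, where $y$ varies with the position.
\item On the second parent edge the values of $\delta$ and $v$ are symmetric to these, and $D_1=-w_{11}$.
\item On the child edge, $\delta=\pi$, $v$ is a varying multiple of $w$, and $D_1=0$.
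\end{itemize}
In every case $W_1=0$, and likewise $W_2=0$. These probes also span all $(\delta,v)$ satisfying \eqref{couple}. So some linear combination $\nu$ of them has the same $\delta$ and $v$ as $q$.

Suppose that $Q(q)$ is in the span. Then $Q(q)-Q(\nu)$ is a linear form on $\A_j$ that kills the test functions using $z$ at most once. All the functions $\cf_{pa|zz}$ have the same $C$ on the pendant edge of $z$, so by Lemma~\ref{span} the form takes the same value on all of them. By \eqref{triple}, $q$ and $\nu$ have the same $D_1$ and $D_2$. Therefore $W_1=W_2=0$ at $q$, and by genericity this holds identically.

Specialize as in Lemma~\ref{cycle}, with port 1, say, leading to $u_1$. Take $\gamma=\frac12$ at $u_0$ and $u_2$, with $x=0$ on the cycle and $x=1$ elsewhere. Then $\pi_1=\frac34$, $w_{11}=\frac14$ and $w_{12}=\frac18$, and we find:
\[\begin{array}{c|cccc}
\text{side joined by the probe}&v_{11}&v_{21}&D_1&W_1\\\hline
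u_0u_1&1/4&0&0&-1/32\\
u_0u_2&1/4&1/4&0&1/32\\
u_2u_1&1/2&0&1/8&1/32
\end{array}\]
In each case $W_1\ne0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(b)}
Root $N'$, at a generic position on its root edge. Let $N'_i$ be the network it induces on $z_1,\dots,z_i$, which again has generic parameters. We show by induction that $N'_i$ deflates to $N_i$, including the parameters $\theta_i$ of $N_i$. We also show that each gadget used is created when some $z_j$ is added and is unchanged afterwards. The network $N'_2$ is a chain of edges and one-port gadgets. It deflates to one edge, whose parameter is $3\cf_{z_1z_2|z_1z_2}$.

Assume the claim for $i$, and let $z=z_{i+1}$. The part of $N'_{i+1}$ outside $N'_i$ is a funnel $F'$ with outlet at $z$, attached at distinct points $q_1,\dots,q_{k'}$ of $N'_i$. If $N'_{i+1}$ has a higher root than $N'_i$, then $F'$ is rooted and $q_1$ is the old root. Let $\pi',w'$ be the quantities of $F'$, and $\pi,w$ those of the funnel $F$ of $z$ in $N$. The CFs with one lineage from $z$ give
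\begin{equation}\label{linear}
\sum_{l=1}^{k'}\pi'_lQ(q_l)=\sum_{j=1}^k\pi_jQ(p_j).
\end{equation}

Let $L$ be the span of the vectors $Q(p_j)$ and $Q'(p_j)$. Every member of $L$ kills $\A^0$. We differentiate \eqref{linear}, following the idea of Terracini's lemma and of contact loci in tensor decomposition \cite{CC}. Any derivation of the field generated by the parameters of $N'_{i+1}$ extends to a derivation $\partial$ of $\mathbb R$. If $\partial\theta_i=0$, then $\partial$ acts on the right side of \eqref{linear} only through the weights and the positions of the sources. Therefore
\begin{equation}\label{tangent}
\partial\theta_i=0\quad\Longrightarrow\quad\partial\sum_l\pi'_lQ(q_l)\in L.
\end{equation}

\emph{Step 1: each $Q(q_l)$ is in $L$.} The funnel $F'$ specializes to a tree reaching all its ports. So the derivatives of $\pi'$ with respect to the $\gamma$'s of $F'$ span all vectors with sum 0. In particular, the ratios of the $\pi'_l$ are algebraically independent over the parameters outside $F'$. These $\gamma$'s affect neither $\theta_i$ nor the $Q(q_l)$, so the claim follows from \eqref{linear} and \eqref{tangent}.

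\emph{Step 2: no $q_l$ is in a two-port gadget.} Suppose that $q_l$ is in one, created with $z_j$. Keep only the coordinates of $Q$ that use $z_1,\dots,z_j$. A probe in $N_i$ moves up until it reaches $N_j$, so in these coordinates $L$ lies in the span of the $Q(p)$, $p\in N_j$. Step 1 then contradicts Lemma~\ref{twoport}.

\emph{Step 3: no $q_l$ is in a one-port gadget.} Suppose that such a gadget $H$, on the edge $f$ of $N_i$, contains $q_m$. By Lemma~\ref{oneport}, there are two derivations in the parameters of $H$ that kill $x$ and have a non-zero Jacobian determinant on $(\sigma_m,\rho_m)$. They kill $\theta_i$, $\pi'$, the vectors $A,B,C$, and $Q(q_l)$ for all $q_l$ outside $H$.

Their determinant on $\sum_{q_l\in H}\pi'_l(\sigma_l,\rho_l)$ is a quadratic form in $\pi'$ with a non-zero coefficient on $(\pi'_m)^2$. It is non-zero by Step 1. So \eqref{tangent} gives $B,C\in L$, and $Q(q_m)\in L$ then gives $A\in L$. Thus all of $\A^0$ vanishes on $f$, contradicting Lemma~\ref{contact}.

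\emph{Step 4: the sources agree.} After deflation, each $q_l$ is now a point, possibly formal, of an edge $f$ of $N_i$. Sliding $q_l$ along its edge in $N'_i$ is a derivation that kills $\theta_i$. By \eqref{tangent}, $Q'(q_l)\in L$. So every function in $\A^0$ has a double zero at $q_l$, and the restriction of $\A^0$ to $f$ has dimension at most 1. By Lemma~\ref{contact}, $f$ carries a source $p_j$. The restriction is then spanned by $\cosh(s-s_j)-1$, where $s_j$ is the height of $p_j$, and so $q_l=p_j$.

Distinct $q_l$ stay distinct after deflation, since the length between two of them on a common edge is a non-constant function of generic parameters. As the $Q(p_j)$ are independent, \eqref{linear} shows that $k'=k$ and, after renumbering, that $q_j=p_j$ and $\pi'=\pi$.

\emph{Step 5: the funnels agree.} For taxa $a,b$ of $N_i$, Lemma~\ref{funnel} gives
\begin{equation}\label{quadratic}
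M(z,z;a,b)=\sum_{j,l}w_{jl}\,M(p_j,p_l;a,b),
\end{equation}
and the same with $w'$ in place of $w$. By Lemma~\ref{pairs}, $w'=w$. By Lemma~\ref{ultra}, $F'$ deflates to $F$ with its parameters. The earlier gadgets are untouched by Steps 2 and 3. This completes the induction.\qed

\section{Parameter identifiability}

\subsection{Proof of Theorem~\ref{main}(a)}
Let $\partial$ be a derivation of $\mathbb R$ that kills all CFs of $N$. We show by induction that $\partial\theta_i=0$. This is clear for $i=2$. If $\partial\theta_i=0$, apply $\partial$ to $\sum_j\pi_jQ(p_j)$, which is a vector of CFs. By the independence in Lemma~\ref{contact}, $\partial$ kills the $\pi_j$ and the positions $e^{s_j}$ of the sources. By \eqref{quadratic} and Lemma~\ref{pairs} it kills $w$. Hence it kills the parameters of the funnel, which are rational in $\pi$ and $w$, and so $\partial\theta_{i+1}=0$.

All parameters of $N$ are therefore algebraic over the field generated by its CFs, and this field has transcendence degree $2n-3+4h$. The same CFs are polynomials in the $2n-3+4h'$ parameters of $N'$, where $h'\le h$. So $h'=h$, and the parameters of $N'$ are generic. By part (b), $N'$ deflates to $N$. Deflating a gadget would lower the number of hybrid nodes, so none is deflated, and $N'=N$ with the same parameters.\qed

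\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{consistent}]
The observed quartet frequencies converge almost surely to the true CFs, which are positive. The estimator minimizes the summed Kullback--Leibler divergence of the observed frequencies from the fitted CFs. This sum tends to 0 for the true network, hence also for the estimator. So the fitted CFs converge to the true ones. There are finitely many candidate topologies, each with a compact parameter space and continuous CFs. Every limit point of the estimates therefore has the true CFs, and Theorem~\ref{main}(a) identifies it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cherry}]
The CFs are those of the original $n$-taxon network with two individuals per taxon, so they generate a field of transcendence degree $2n-3+4h$. A competitor on the $2n$ taxa has at most this many parameters, apart from its pendant lengths, which play no role. These parameters are therefore generic and their number is exactly $2n-3+4h$.

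For sister taxa $a,a'$, the equalities $\cf_{ac|a'd}=\cf_{ad|a'c}$ then hold identically in the competitor. So all its displayed trees have the quartets $aa'|cd$, and by Lemma~\ref{split} a cut edge separates $a,a'$ from the other taxa. As in Lemma~\ref{funnel}, this edge and the part beyond it affect the CFs through a single number. A hybrid node there would make the transcendence degree too small. So $a,a'$ are sisters in the competitor as well, and Theorem~\ref{main}(a) applies.
\end{proof}

\section{Examples of anchored networks}

\begin{proof}[Proof of Proposition~\ref{class}]
There are $i-1$ leaves below the root of $N_i$, so adding $z_{i+1}$ creates at most $i-2$ hybrid nodes. Sources on all these pendant edges attain the bound. The sum over $2\le i\le n-1$ is $\binom{n-2}2$.

Now take a tree-child network whose root has a leaf child $z_1$. Every node has a path of tree edges to a leaf. Deleting the hybrid edges splits the network into trees. Add their leaves one tree at a time, with ancestors first. Each step has $k=1$, except for the first leaf of a tree below a hybrid node, whose sources are the two parents of that node. It suffices to find disjoint paths of tree edges from these parents to leaves. Any such paths are disjoint unless one parent is above the other in the same tree. This does not happen in a normal network, which by definition is tree-child with the two parents of each hybrid node incomparable.

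A binary network in $\mathfrak C_4$ is tree-child under every rooting, so it can be rooted next to a leaf. By \cite[Lemma 3.3]{AABR}, the parents of each hybrid node are joined by a path of tree edges that passes through a node with three tree edges. If one parent is above the other, the path from the upper one can turn off at that node, and so avoid the path from the lower one. Finally, level-1 networks without 2- or 3-cycles belong to $\mathfrak C_4$.
\end{proof}

\end{document}
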